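\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\relu}{relu}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of the Maximum Mutual Information Formula\\ for Neural Architectures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Foggo and Yu gave one formula for the maximum mutual information between a Gaussian input and the noisy output of a norm-constrained network, whether linear or relu. We prove it from data processing and the maximum entropy property of the Gaussian. For linear networks, we rotate the weight matrix into triangular form. For a relu layer, we draw one sample from the posterior of the linear layer and expand a square. We also show that the multilayer relu claim is false when the constraint is placed on the product of the weight matrices, and we prove it under a corrected constraint.
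\end{abstract}

\section{Introduction}
The mutual information $I(X;Z)$ measures how much of an input $X$ survives in a network's representation $Z$. Its supremum over the admissible parameters is the \emph{maximum mutual information} (MMI) of the architecture. For Gaussian data, Gaussian output noise and a Frobenius norm constraint, Foggo and Yu \cite{FY} expressed the MMI by a water-filling formula that depends on the layer widths only through the smallest one. They also found that relu activations leave the formula unchanged.

The relu case is the difficult one. The noise is added after the activation, so data processing does not directly compare a relu layer with a linear one. In \cite[Lemma 2]{FY} this comparison ends in an informal assertion about two conditional entropies. The matching lower bound \cite[Lemma 3]{FY} goes through a maximal coupling and a long total variation estimate. Here each direction takes one paragraph, and a single computation replaces the two linear theorems.

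We obtain Theorems 1--5 of \cite{FY}, and the linear case of their Theorem 6, in full. The relu case of their Theorem 6 is false under the constraint used in its proof. Section \ref{sec:deep} gives a counterexample and proves a corrected statement.

Information maximization in linear networks goes back to Linsker \cite{Linsker}, and water-filling for Gaussian channels is classical \cite{CT,Telatar}. For relu layers, the closest work is the entropic Kneser--Poulsen theorem of Aishwarya and Li \cite{AL1}, which answers a question of \cite{AALMZ}: a $1$-Lipschitz map applied before Gaussian noise cannot increase entropy. This is more general than the comparison we need. Its proofs follow a continuous path of contractions, using either a transport equation \cite{AL1} or moment identities and polynomial approximation \cite{AL2}. For Gaussian data one could also use the determinant form of Efroimovich's inequality, which rests on the logarithmic Sobolev inequality (see \cite{ALPC}). Our proof of the comparison uses none of these results and has no path, derivative or approximation. We have not found it in the literature.

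\section{Notation and Background}
The input is $X\sim\N(0;\Sigma_x)$ in $\R^{N_0}$, where $\Sigma_x$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_{N_0}>0$. We write $H$ for differential entropy, with natural logarithms, and $\|\cdot\|$ for the Euclidean norm of a vector or the operator norm of a matrix. Fix $\sigma^2>0$. The symbol $\eta$ denotes $\N(0;\sigma^2 Id)$ noise of the appropriate dimension, independent of the input. For a square integrable random vector $S$, independent of $\eta$, put
\[
C(S)\triangleq I(S;S+\eta)=H(S+\eta)-H(\eta)<\infty .
\]
If $S$ is a function of $X$, then $I(X;S+\eta)=C(S)$. The value $C(S)$ is unchanged by translations, by orthogonal maps, and by appending constant coordinates.

We rely on two textbook facts \cite{CT}. The first is data processing: if $U$ and $V$ are conditionally independent given $Y$, then $I(U;V)\le I(U;Y)$. The second says that a good estimate forces a small entropy. If $\psi(U)$ is any estimate of $V\in\R^d$, with error matrix $\Gamma=\E[(V-\psi(U))(V-\psi(U))^T]$, then
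\begin{equation}\label{eq:maxent}
H(V|U)\le\frac12\log\det(2\pi e\,\Gamma)\le\frac12\sum_{i=1}^d\log(2\pi e\,\Gamma_{ii})\le\frac d2\log\Big(2\pi e\,\frac{\Tr \Gamma}{d}\Big).
\end{equation}
The first step combines $H(V|U)\le H(V-\psi(U))$ with the maximum entropy property of the Gaussian. The other two are Hadamard's inequality and the AM--GM inequality. Taking $U$ constant gives the same bounds for $H(V)$.

\section{The MMI Bottleneck and the Formula}
All of the answers are values of one function of a bottleneck dimension $r\in\{1,\dots,N_0\}$ and a budget $F\ge0$. Put
\[
a_i\triangleq\frac{\sigma^2}{\lambda_i},\qquad \rho_k\triangleq ka_k-\sum_{i\le k}a_i .
\]
These thresholds are ordered, since $\rho_1=0$ and $\rho_{k+1}-\rho_k=k(a_{k+1}-a_k)\ge0$. We can therefore choose $k$ such that either $k=r$ and $F\ge\rho_r$, or $k<r$ and $\rho_k\le F\le\rho_{k+1}$. With $\Sigma_{x,k}=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$, the formula of \cite{FY} is
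\begin{equation}\label{eq:formula}
M_r(F;\Sigma_x)\triangleq\frac k2\log\left(\frac{F+\sigma^2\Tr(\Sigma_{x,k}^{-1})}{\sigma^2k}\right)+\frac12\log\det\Sigma_{x,k}.
\end{equation}
The proof below works for every such $k$, so the value does not depend on the choice. Biases are unconstrained throughout.

\section{Single Layer Linear Networks}
\subsection{Fully Connected Case}
The proof in \cite{FY} reduces to diagonal $W^TW$ and then exchanges eigenvalues to decide which directions to keep. That reduction needs care, because deleting off-diagonal entries can raise the rank. We instead use the QR decomposition, which only rotates the output. It respects the rank and pairs the $i$th output with the $i$th eigenvalue automatically.

\begin{theorem}\label{thm:lin}
Let $Z=WX+b+\eta$ with $W\in\R^{N_1\times N_0}$, and let $1\le r\le\min(N_0,N_1)$. The maximum of $I(X;Z)$ subject to $\Tr(W^TW)\le F$ and $\operatorname{rank}W\le r$ is $M_r(F;\Sigma_x)$. In particular, with no rank constraint,
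\[
\mathrm{MMI}(X;Z)=M_{\min(N_0,N_1)}(F;\Sigma_x).
\]
\end{theorem}

\begin{proof}
Choose orthonormal input coordinates in which $\Sigma_x=\operatorname{diag}(\lambda_1,\dots,\lambda_{N_0})$. Choose orthonormal output coordinates by applying Gram--Schmidt to the columns of $W$ in order, skipping dependent columns, and completing to a basis. Then $W_{ij}=0$ whenever $i>j$ or $i>r$. Let $p_i$ be the squared norm of row $i$, so that $\sum_ip_i\le F$. We have
\[
\Var(Z_i)=\sigma^2+\sum_{j\ge i}\lambda_jW_{ij}^2\le\sigma^2+\lambda_ip_i ,
\]
and so \eqref{eq:maxent} gives $2I(X;Z)\le\sum_{i\le r}\log(1+p_i/a_i)$.

Let $\mu=(F+\sum_{i\le k}a_i)/k$. The condition $F\ge\rho_k$ says that $\mu\ge a_k$. When $k<r$, the condition $F\le\rho_{k+1}$ says that $\mu\le a_{k+1}$. Since $\log t\le t-1$,
\[
\log\Big(1+\frac{p_i}{a_i}\Big)\le\log\frac{\mu}{a_i}+\frac{a_i+p_i-\mu}{\mu}\quad(i\le k),\qquad
\log\Big(1+\frac{p_i}{a_i}\Big)\le\frac{p_i}{\mu}\quad(k<i\le r).
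\]
The terms with denominator $\mu$ add up to $(\sum_ip_i-F)/\mu\le0$. Hence $I(X;Z)\le\frac12\sum_{i\le k}\log(\mu/a_i)$, which is \eqref{eq:formula}. Equality holds for the admissible matrix $W^*$ with $W^*_{ii}=\sqrt{\mu-a_i}$ for $i\le k$ and all other entries zero.
\end{proof}

For $r=\min(N_0,N_1)$, the case $k=r$ is Theorem 1 of \cite{FY}, and the case $k<r$ is their Theorem 2.

\subsection{Convolutional Case}
The convolutional model of \cite[Theorem 3]{FY} has non-overlapping strides and a block diagonal input covariance with equal blocks. It therefore consists of independent copies of a fully connected layer.

\begin{theorem}\label{thm:conv}
Let $X$ consist of $N_0/N_B$ independent blocks $\tilde X_j\sim\N(0;\Sigma_{\tilde x})$ in $\R^{N_B}$. Let $Z$ have blocks $\tilde Z_j=W\tilde X_j+b_j+\eta_j$, with a shared filter matrix $W\in\R^{N_f\times N_B}$. Under the constraint $\Tr(W^TW)\le F$,
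\[
\mathrm{MMI}(X;Z)=\frac{N_0}{N_B}\,M_{\min(N_B,N_f)}(F;\Sigma_{\tilde x}).
\]
\end{theorem}

\begin{proof}
The pairs $(\tilde X_j,\tilde Z_j)$ are independent, so $I(X;Z)=\frac{N_0}{N_B}C(W\tilde X_1)$. Apply Theorem \ref{thm:lin}.
\end{proof}

\section{Single Layer Relu Networks}
The scalar relu is nondecreasing and $1$-Lipschitz. Summing over coordinates, we get
\begin{equation}\label{eq:firm}
\|\relu(s)-\relu(s')\|^2\le\langle s-s',\,\relu(s)-\relu(s')\rangle .
\end{equation}
This is all that the upper bound needs. The idea is that an observer of the \emph{linear} output can guess the \emph{relu} output with a mean square error no larger than that of the noise.

\begin{theorem}\label{thm:key}
For every square integrable random vector $S\in\R^d$, we have $C(\relu(S))\le C(S)$.
\end{theorem}

\begin{proof}
Let $Y=S+\eta$ and $Z=\relu(S)+\eta$, with the same noise. Draw $S'$ from the conditional law of $S$ given $Y$, conditionally independently of $S$. Then $(S,S',Y)$ and $(S',S,Y)$ have the same law. Since $Z$ is a function of $(S,Y)$, data processing gives
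\[
I(S';Z)\le I(S';Y)=C(S).
\]
Put $D=\relu(S)-\relu(S')$. Exchanging $S$ and $S'$ shows that $\E\langle Y-S,D\rangle=\E\langle S'-Y,D\rangle$. The left side is $\E\langle\eta,D\rangle$, so adding the two sides and using \eqref{eq:firm} gives
\begin{equation}\label{eq:swap}
2\,\E\langle\eta,D\rangle=-\E\langle S-S',D\rangle\le-\E\|D\|^2 .
\end{equation}
Therefore $\E\|Z-\relu(S')\|^2=\E\|\eta+D\|^2\le\E\|\eta\|^2=d\sigma^2$. By \eqref{eq:maxent} we have $H(Z|S')\le H(\eta)$, and so
\[
C(\relu(S))=H(Z)-H(\eta)\le H(Z)-H(Z|S')=I(S';Z)\le C(S).\qedhere
\]
\end{proof}

The ingredients of this proof have earlier sources. The symmetry between $S$ and $S'$ is the Nishimori identity. Posterior samples are used to bound rate-distortion functions in \cite{Zadik,LZ}, and our last display is an instance of the Shannon lower bound from rate-distortion theory. In \cite{AL1}, monotonicity determines the sign of a posterior covariance, which is an infinitesimal relative of \eqref{eq:swap}.

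For the lower bound we follow \cite{FY} in sending the biases to infinity. The limit is justified by one more use of \eqref{eq:maxent}.

\begin{theorem}\label{thm:relu}
Let $Z_{relu}=\relu(WX+b)+\eta$ with $W\in\R^{N_1\times N_0}$. Under the constraint $\Tr(W^TW)\le F$,
\[
\mathrm{MMI}(X;Z_{relu})=M_{\min(N_0,N_1)}(F;\Sigma_x).
\]
\end{theorem}

\begin{proof}
By Theorem \ref{thm:lin}, it suffices to show that $\sup_bI(X;Z_{relu})=C(WX)$ for each $W$. Theorem \ref{thm:key} gives $I(X;Z_{relu})\le C(WX)$ for every $b$.

Now let every entry of $b$ equal $\beta>0$. As $\beta\to\infty$, the vector $Y_\beta=Z_{relu}-b=\max(WX,-b)+\eta$ tends to $Y=WX+\eta$ in mean square, by dominated convergence. The pair $(X,Y)$ is a centered nondegenerate Gaussian. Thus $\E[X|Y]=LY$ for a matrix $L$, and $H(X|Y)=\frac12\log\det(2\pi e\,\Gamma)$, where $\Gamma$ is the error matrix of $LY$. The error matrix of the estimate $LY_\beta$ tends to $\Gamma$, so \eqref{eq:maxent} gives $\limsup H(X|Y_\beta)\le H(X|Y)$. Subtracting from $H(X)$ gives $\liminf I(X;Z_{relu})\ge C(WX)$.
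\end{proof}

This is Theorem 4 of \cite{FY}. Applied block by block, it also extends Theorem \ref{thm:conv} to relu activations.

\section{Single Layer Networks with Bijective Activations}
In \cite[Theorem 5]{FY} the noise enters before the activation. Here no assumption on derivatives is needed.

\begin{theorem}\label{thm:bij}
Let $A$ be the noisy pre-activation and let $Z=\phi(A)$, where $\phi$ is a bijection onto its image, measurable in both directions. Then $I(X;Z)=I(X;A)$. In particular, the MMI is that of the linear layer.
\end{theorem}

\begin{proof}
Each of $A$ and $Z$ is a function of the other, so data processing applies in both directions.
\end{proof}

\section{Multilayer Fully Connected Networks}\label{sec:deep}
Consider $K$ layers with weights $W_j\in\R^{N_j\times N_{j-1}}$, and put $\tilde N=\min(N_0,\dots,N_K)$. Starting from $X^{(0)}=X$, let $X^{(j)}$ be $W_jX^{(j-1)}+b_j$ in a linear network and $\relu(W_jX^{(j-1)}+b_j)$ in a relu network. The representation is $Z=X^{(K)}+\eta$. The statement of \cite[Theorem 6]{FY} does not spell out a multilayer constraint. Its proof substitutes the product $W=W_K\cdots W_1$ into $\Tr(W^TW)\le F$.

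\begin{theorem}\label{thm:deeplin}
For a linear network under this product constraint, $\mathrm{MMI}(X;Z)=M_{\tilde N}(F;\Sigma_x)$.
\end{theorem}

\begin{proof}
The products $W_K\cdots W_1$ are exactly the $N_K\times N_0$ matrices of rank at most $\tilde N$. Apply Theorem \ref{thm:lin} with $r=\tilde N$.
\end{proof}

For relu networks the same statement is false. Take widths $(1,2,1)$, zero biases, $W_1=(t,-t)^T$ with $t>0$, and $W_2=(1,1)$. Then $W_2W_1=0$, but $Z=t|X|+\eta$, and
\[
I(X;Z)\ge H(Z|\eta)-H(\eta)=\log t+H(|X|)-H(\eta)\longrightarrow\infty\qquad(t\to\infty).
\]
Giving each matrix its own budget $F$ does not restore the formula either: a linear network of widths $(1,1,1)$ would then have MMI equal to $M_1(F^2;\Sigma_x)$. We use instead the constraint
\begin{equation}\label{eq:budget}
\Tr(W_1^TW_1)\prod_{j=2}^K\|W_j\|^2\le F .
\end{equation}
For $K=1$ this is the original constraint. For linear networks it allows exactly the same products as before. Indeed, \eqref{eq:budget} implies the product constraint. Conversely, a matrix of rank at most $\tilde N$ factors as $QR$, where $Q$ has $\tilde N$ orthonormal columns. We can place $R$ in the first layer and $Q$ in the last, and copy $\tilde N$ coordinates in between.

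Call a map a \emph{contractive network} if it is a composition of relus and of affine maps whose linear parts have operator norm at most $1$. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:contr}
Let $g:\R^n\to\R^r$ be a contractive network and let $S\in\R^n$ be square integrable.
\begin{enumerate}
\item[(a)] $C(g(S))\le C(S)$.
\item[(b)] If $r\le n$ and $S\sim\N(0;\operatorname{diag}(t_1,\dots,t_n))$ with $t_1\ge\dots\ge t_n\ge0$, then $C(g(S))\le C(S_1,\dots,S_r)$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:deeprelu}
For a relu network under the constraint \eqref{eq:budget}, $\mathrm{MMI}(X;Z)=M_{\tilde N}(F;\Sigma_x)$.
\end{theorem}

\begin{proof}
For the lower bound, let $W_1$ be the optimal matrix of Theorem \ref{thm:lin} for $r=\tilde N$, whose rows after the $\tilde N$th vanish. Give the later layers rectangular identity matrices and zero biases. The first $\tilde N$ coordinates of $X^{(1)}$ are nonnegative, so they reach the output unchanged, and all other coordinates are constant. Thus $I(X;Z)=C(X^{(1)})$. By the proof of Theorem \ref{thm:relu}, its supremum over $b_1$ is $C(W_1X)=M_{\tilde N}(F;\Sigma_x)$.

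For the upper bound we may assume that no $W_j$ is zero, since otherwise $I(X;Z)=0$. Relu commutes with positive scalars. Rescaling each $X^{(j)}$, $j\ge1$, by $\prod_{l>j}\|W_l\|$, we may therefore assume that $\|W_j\|=1$ for $j\ge2$ and $\Tr(W_1^TW_1)\le F$. If $\tilde N=\min(N_0,N_1)$, Lemma \ref{lem:contr}(a) gives $I(X;Z)\le C(W_1X)$, and Theorem \ref{thm:lin} finishes the proof.

Otherwise $\tilde N=N_j<N_1$ for some $j\ge2$. Choose an orthogonal matrix $O$ such that $S=OW_1X$ has independent coordinates with nonincreasing variances. Then $X^{(j)}$ is the image of $S$ under a contractive network, and the two parts of the lemma give
\[
I(X;Z)=C(X^{(K)})\le C(X^{(j)})\le C(S_1,\dots,S_{\tilde N}).
\]
Now apply Theorem \ref{thm:lin} to the matrix formed by the first $\tilde N$ rows of $OW_1$.
\end{proof}

So the conclusion of \cite{FY} that the narrowest layer governs the MMI does hold for relu networks under \eqref{eq:budget}, wherever that layer sits.

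\section{Conclusion}
The single layer MMI formula rests on two observations. A triangular weight matrix reduces the linear problem to scalar inequalities, and one posterior sample shows that a relu cannot add information. The second observation uses only \eqref{eq:firm}. It therefore gives the same upper bound for every nondecreasing $1$-Lipschitz activation placed before the noise, including tanh and softplus. Depth adds no difficulty for linear networks. For relu networks it calls for a constraint, such as \eqref{eq:budget}, that cannot be met through cancellation in the product of the weights.

\appendix
\section{Proof of Lemma \ref{lem:contr}}
This appendix is needed only for the corrected statement, Theorem \ref{thm:deeprelu}.

\begin{proof}[Proof of (a)]
Theorem \ref{thm:key} handles each relu, and translations do not change $C$. If $\|B\|\le1$, take an independent $\xi\sim\N(0;\sigma^2(Id-BB^T))$. Then $B(S+\eta)+\xi$ equals $BS$ plus independent $\N(0;\sigma^2Id)$ noise. Data processing gives $C(BS)\le C(S)$.
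\end{proof}

Part (b) uses two more classical inequalities.
\begin{itemize}
\item \emph{The Gaussian Poincar\'e inequality} \cite[Chapter 3]{BLM}. If $G$ is Gaussian with covariance at most $\theta\,Id$ and $f$ is real valued and $1$-Lipschitz, then $\Var f(G)\le\theta$.
\item \emph{The scalar entropy power inequality} \cite[Chapter 17]{CT}, in conditional form. If $V$ is real and square integrable, $H(V|T)$ is finite, and $\xi\sim\N(0;\tau)$ is independent of $(V,T)$, then $e^{2H(V+\xi|T)}\ge e^{2H(V|T)}+2\pi e\tau$. This follows from the usual form by Jensen's inequality, since $x\mapsto\log(e^{2x}+2\pi e\tau)$ is convex.
\end{itemize}
Our use of the second is standard in Gaussian source coding converses such as \cite{Oohama}. For a related covariance argument with isotropic $S$, see \cite[Theorem 3.3]{AALMZ}.

\begin{proof}[Proof of (b)]
Put $\theta=t_r$ and $Z=g(S)+\eta$. If $\theta=0$, then $S$ is $(S_1,\dots,S_r)$ padded with zeros, and (a) applies. So let $\theta>0$, and let $m<r$ be the number of variances that exceed $\theta$.

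We reveal just enough about $S$ to bring those variances down to $\theta$. For $i\le m$, define $\tau_i$ by $1/t_i+1/\tau_i=1/\theta$, and put $U_i=S_i+\xi_i$ with fresh independent noises $\xi_i\sim\N(0;\tau_i)$. Given $U=(U_1,\dots,U_m)$, the vector $S$ is Gaussian with covariance at most $\theta\,Id$. Each of the $r$ coordinates of $g$ is $1$-Lipschitz. The Poincar\'e inequality and \eqref{eq:maxent}, with the estimate $\E[Z|U]$, therefore give
\begin{equation}\label{eq:rest}
H(Z|U)-H(\eta)\le\frac r2\log\frac{\sigma^2+\theta}{\sigma^2}.
\end{equation}

It remains to bound $I(U;Z)$. Fix $i\le m$, write $S_{-i}$ for the other coordinates of $S$, and put $T_i=(Z,S_{-i})$. With $S_{-i}$ frozen, $g$ is a contractive network in $S_i$. By independence and (a),
\[
I(S_i;T_i)=I(S_i;Z|S_{-i})\le C(S_i)=\frac12\log\frac{\sigma^2+t_i}{\sigma^2}.
\]
Equivalently, $e^{2H(S_i|T_i)}\ge2\pi e\,\sigma^2t_i/(\sigma^2+t_i)$. The entropy power inequality and the identity $t_i\tau_i=\theta(t_i+\tau_i)$ now give
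\[
e^{2H(U_i|T_i)}\ge2\pi e\Big(\frac{\sigma^2t_i}{\sigma^2+t_i}+\tau_i\Big)=2\pi e\,(t_i+\tau_i)\,\frac{\sigma^2+\theta}{\sigma^2+t_i}=e^{2H(U_i)}\,\frac{\sigma^2+\theta}{\sigma^2+t_i}.
\]
The variables $Z,U_1,\dots,U_{i-1}$ are functions of $T_i$ and of noises independent of $(U_i,T_i)$. By the chain rule and data processing,
\begin{equation}\label{eq:revealed}
I(U;Z)\le\sum_{i\le m}I(U_i;Z,U_1,\dots,U_{i-1})\le\sum_{i\le m}I(U_i;T_i)\le\frac12\sum_{i\le m}\log\frac{\sigma^2+t_i}{\sigma^2+\theta}.
\end{equation}
The left sides of \eqref{eq:rest} and \eqref{eq:revealed} add up to $C(g(S))$. Since $t_i=\theta$ for $m<i\le r$, the right sides add up to $\frac12\sum_{i\le r}\log(1+t_i/\sigma^2)=C(S_1,\dots,S_r)$.
\end{proof}

\end{document}
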